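# A Short Proof that MLMC-AdaGrad Adapts to the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Dorfman and Levy (2022) showed that AdaGrad, run with a multi-level Monte Carlo (MLMC) gradient estimator, solves convex problems with Markovian data at the rate $\tilde{\mathcal O}(\sqrt{\tau/T})$ without knowing the mixing time $\tau$. We give a short, self-contained proof for the same algorithm under the same assumptions. The proof rests on one observation: the MLMC estimator is a linear combination of consecutive gradients with coefficients in $\{-1,0,1\}$. A single elementary inequality for weighted sums then bounds both its bias and its second moment, with no error analysis of the individual levels. The resulting rate is $\mathcal O(\sqrt{\tau\log T/T})$, and its dependence on $T$ is exact for this algorithm. The guarantees for **(i)** non-convex problems and **(ii)** temporal difference (TD) learning follow in a few lines.

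## 1. Introduction

Many learning tasks take the form

$$
\min_{w\in\mathcal K}F(w):=\mathbb E_{z\sim\mu}[f(w;z)],\tag{1}
$$

where the learner sees one trajectory of a Markov chain with stationary distribution $\mu$. The current iterate and the next sample are then dependent, so stochastic gradients are biased. Classical remedies tune the learning rate, or the spacing between samples, to the mixing time $\tau$.

The MLMC-AdaGrad method (MAG) of Dorfman and Levy (2022) needs no such tuning. Their main result, Theorem 3.3 of their paper, concerns a convex objective with gradients bounded by $G$ on a domain of diameter $D$. It states that $T$ iterations of MAG give expected error $\tilde{\mathcal O}(GD\sqrt{\tau/T})$. Their proof develops a concentration theory for Markovian mini-batches in six lemmas and then applies it to each level of the estimator.

In this work we expand the estimator *before* bounding anything. At levels $1$, $2$ and $3$, its weights on consecutive stochastic gradients are

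$$
(0,1),\qquad(0,-1,1,1),\qquad(0,-1,-1,-1,1,1,1,1).
$$

The squared length of this random weight vector $c$ is at most the number of samples read, and $\mathbb E c$ is uniform on about $T$ coordinates. For any fixed weights $a$, the weighted gradient noise has mean square at most $16G^2\tau\|a\|^2$. Taking $a=c$ bounds the second moment, and taking $a=\mathbb Ec$ bounds the bias. This gives

$$
\mathbb E[F(\bar w_T)-F(w^*)]\le 13\,GD\sqrt{\frac{\tau\log_2(2T)}{T}}
$$

for every $T\ge1$ and every initial distribution. Tracking the logarithms in the original proof gives $\log^3T$ under the square root. Section 3 contains the entire argument, including the regret bound for AdaGrad, and imports no lemma.

**Table 1.** Ingredients used to bound the moments of the MLMC estimator.

| Analysis | Input about the chain | Passage to the estimator |
|---|---|---|
| Dorfman and Levy (2022) | Coupling to i.i.d. samples, vector concentration, burn-in | Convert tails to moments, bound each level, sum |
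| Beznosikov et al. (2023) | Pseudo-spectral gap, maximal exact coupling | Bound each level, sum |
| Peng (2026) | Correlation bound, separate bias estimate | Bound each level through its two halves, split the sum at the mixing scale |
| This work | One expansion of a square | Substitute $c$ and $\mathbb Ec$ |

### 1.1 Related Work

Duchi et al. (2012) obtained the rate $\sqrt{\tau/T}$ when $\tau$ is known, together with a matching lower bound. The estimator in MAG comes from the MLMC literature (Giles, 2015; Blanchet and Glynn, 2015; Asi et al., 2021), as does the telescoping calculation of its mean.

Several later papers revisit this estimator while studying other algorithms. Beznosikov et al. (2023, Lemma 1) simplify the mini-batch bound of Dorfman and Levy. They use the variance inequality of Paulin (2015) for a stationary chain, and a coupling for other initial distributions. Solodkin et al. (2024) treat non-Euclidean norms, and Godichon-Baggioni et al. (2026) treat parameter-dependent kernels.

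The closest and most elementary analysis we know is that of Peng (2026, Lemma 5.1). Like ours, it uses the summability of mixing coefficients and holds from any initial state. It bounds the levels individually, separates those below and above the mixing scale, and distinguishes $T<\tau$ from $T\ge\tau$. None of these steps is needed here. For noise bounded by $H$, Peng's mean-square bound is $306H^2\tau\log_2(2T)$, and the argument below gives $4H^2\tau\log_2(2T)$. Peng and Beznosikov et al. also prove a bias bound of order $\tau/T$. It is sharper than ours for large $T$, but the theorem does not require it.

The two inequalities we use are standard in kind. Moment bounds for weighted sums of mixing variables are classical (e.g., Yoshihara, 1978; Peligrad and Utev, 1997). Our Lemma 3.1 combines the usual total variation contraction (Levin and Peres, 2017) with Schur's row-sum bound. Lemma 3.3 is the usual analysis of scalar AdaGrad (Auer et al., 2002; Streeter and McMahan, 2010; Duchi et al., 2011). Our contribution is to apply the weighted inequality to the MLMC estimator as a whole, through its coefficient vector. We have not seen this step in earlier analyses.

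## 2. Background

### 2.1 Markov Chains and Mixing Time

The data $z_1,z_2,\ldots$ form an ergodic Markov chain on a finite set $\Omega$, with transition matrix $P$, stationary distribution $\mu$, and arbitrary initial distribution. The mixing time $\tau$ is the least positive integer for which every row of $P^\tau$ is within total variation distance $1/4$ of $\mu$. That is,

$$
\sum_{y\in\Omega}|P^\tau(z,y)-\mu(y)|\le\tfrac12\qquad\text{for all }z\in\Omega.\tag{2}
$$

For $h:\Omega\to\mathbb R^d$, write $Ph(z)=\sum_yP(z,y)h(y)$ and $\|h\|_\infty=\max_z\|h(z)\|$. We call $h$ *centered* if $\sum_z\mu(z)h(z)=0$.

### 2.2 Notations and Assumptions

Vector norms are Euclidean and logarithms are to base $2$. The domain $\mathcal K\subseteq\mathbb R^d$ is closed and convex, $\Pi_{\mathcal K}$ is the projection onto it, and $w^*$ is a minimizer in (1).

**Assumption 2.1 (Bounded gradients).** $\|\nabla f(w;z)\|\le G$ for all $w\in\mathcal K$ and $z\in\Omega$.

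**Assumption 2.2 (Bounded domain).** $\|x-y\|\le D$ for all $x,y\in\mathcal K$, where $D>0$.

Since $\nabla F(w)=\mathbb E_{z\sim\mu}\nabla f(w;z)$, the first assumption also gives $\|\nabla F(w)\|\le G$.

### 2.3 The MAG Algorithm

Let $m=\lfloor\log T\rfloor$. Write $z_t^{(1)},z_t^{(2)},\ldots$ for the whole part of the trajectory that is unread when iteration $t$ begins, and put $g_t^j=2^{-j}\sum_{i=1}^{2^j}\nabla f(w_t;z_t^{(i)})$.

> **Algorithm 1: MAG** (Dorfman and Levy, 2022)
>
> **Input:** $T\ge1$, $\alpha>0$, $w_1\in\mathcal K$. For $t=1,\ldots,T$:
>
> 1. Draw $J_t$ with $\mathbb P(J_t=j)=2^{-j}$ for $j\ge1$, independently of the chain and of earlier draws.
> 2. If $J_t\le m$, read $N_t=2^{J_t}$ samples and set $g_t=g_t^0+2^{J_t}(g_t^{J_t}-g_t^{J_t-1})$. Otherwise, read $N_t=1$ sample and set $g_t=g_t^0$.
> 3. Set $b_t=\big(\sum_{k\le t}\|g_k\|^2\big)^{1/2}$ and $w_{t+1}=\Pi_{\mathcal K}(w_t-\alpha g_t/b_t)$.
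>
> **Return** $\bar w_T=\frac1T\sum_{t=1}^Tw_t$.

We set $b_0=0$, and $w_{t+1}=w_t$ when $b_t=0$.

Let $\mathbb E_{t-1}$ denote expectation given the levels drawn and the samples read before iteration $t$. Once $J_1,\ldots,J_{t-1}$ are fixed, the number of samples read is deterministic, so the ordinary Markov property applies. Hence, under this conditioning, $w_t$ is fixed, $(z_t^{(i)})_{i\ge1}$ is a chain with transition matrix $P$, and $J_t$ is independent of that chain. These facts, and therefore our error bounds, also hold if the chain is advanced by $2^{J_t}$ steps when $J_t>m$.

## 3. MAG: Analysis through the Weights of the Estimator

**Weighted Sums of Markovian Noise:** The following lemma is the only place where mixing is used.

**Lemma 3.1.** *Let $x_1,x_2,\ldots$ be a chain with transition matrix $P$ and any initial distribution. If $h$ is centered and $\|h\|_\infty\le H$, then for every $a\in\mathbb R^n$,*

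$$
\mathbb E\Big\|\sum_{i=1}^na_ih(x_i)\Big\|^2\le4H^2\tau\|a\|^2.
$$

*Proof.* Any centered $v$ satisfies $P^\tau v(z)=\sum_y(P^\tau(z,y)-\mu(y))v(y)$, so $\|P^\tau v\|_\infty\le\frac12\|v\|_\infty$ by (2). Also, $P$ keeps functions centered and does not increase $\|\cdot\|_\infty$. Therefore $\|P^kh\|_\infty\le2^{-\lfloor k/\tau\rfloor}H$ for all $k\ge0$.

Let $\Gamma_{ij}=\mathbb E[h(x_i)^\top h(x_j)]$. Conditioning on $x_i$ gives

$$
|\Gamma_{i,i+k}|=\big|\mathbb E[h(x_i)^\top P^kh(x_i)]\big|\le2^{-\lfloor k/\tau\rfloor}H^2.
$$

Since $\Gamma$ is symmetric and $\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}=2\tau$, every row satisfies $\sum_j|\Gamma_{ij}|\le4H^2\tau$. The expectation in the lemma is thus

$$
\sum_{i,j}a_ia_j\Gamma_{ij}\le\sum_{i,j}\frac{a_i^2+a_j^2}{2}\,|\Gamma_{ij}|\le4H^2\tau\|a\|^2.\qquad\square
$$

**The MLMC Weights:** We now apply Lemma 3.1 to the coefficients of $g_t$ and to their mean.

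**Lemma 3.2.** *We have $\mathbb EN_t\le\log(2T)$. Under Assumption 2.1,*

$$
\|\mathbb E_{t-1}g_t-\nabla F(w_t)\|\le4G\sqrt{2\tau/T}
\qquad\text{and}\qquad
\mathbb E\|g_t\|^2\le25G^2\tau\log(2T).
$$

*Proof.* First, $\mathbb EN_t=\sum_{j=1}^m2^{-j}2^j+2^{-m}\le\log(2T)$.

For $0\le j\le m$, let $u_j\in\mathbb R^T$ equal $2^{-j}$ on its first $2^j$ coordinates and $0$ elsewhere. Then $g_t=\sum_ic_i\nabla f(w_t;z_t^{(i)})$, where $c=u_0+2^{J_t}(u_{J_t}-u_{J_t-1})$ if $J_t\le m$, and $c=u_0$ otherwise.

The vector $2^j(u_j-u_{j-1})$ consists of $2^{j-1}$ entries $-1$, then $2^{j-1}$ entries $+1$, then zeros. Adding $u_0$ changes its first entry to $0$. Hence

$$
\sum_ic_i=1,\qquad\|c\|^2\le N_t,\qquad\mathbb Ec=u_0+\sum_{j=1}^m(u_j-u_{j-1})=u_m.
$$

Put $S(a)=\sum_ia_i\big(\nabla f(w_t;z_t^{(i)})-\nabla F(w_t)\big)$, so that $g_t=\nabla F(w_t)+S(c)$. Lemma 3.1 with $H=2G$ gives $\mathbb E_{t-1}\|S(a)\|^2\le16G^2\tau\|a\|^2$ for each fixed $a$. Since $S$ is linear and $c$ is independent of the chain and of the past,

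$$
\begin{aligned}
\|\mathbb E_{t-1}S(c)\|^2=\|\mathbb E_{t-1}S(u_m)\|^2&\le16G^2\tau\,\|u_m\|^2\le32G^2\tau/T,\\
\mathbb E_{t-1}\|S(c)\|^2&\le16G^2\tau\,\mathbb E\|c\|^2\le16G^2\tau\log(2T).
\end{aligned}
$$

The first line uses Jensen's inequality and $\|u_m\|^2=2^{-m}\le2/T$, and it is the bias bound. The second line and the triangle inequality in $L^2$ give $(\mathbb E\|g_t\|^2)^{1/2}\le G+4G\sqrt{\tau\log(2T)}\le5G\sqrt{\tau\log(2T)}$. $\square$

**Adaptive Learning Rate:** The remaining ingredient is deterministic.

**Lemma 3.3.** *Under Assumption 2.2 and with $\alpha=D/\sqrt2$, we have $\sum_{t=1}^Tg_t^\top(w_t-w^*)\le\sqrt2\,Db_T$.*

*Proof.* Let $\rho_t=\|w_t-w^*\|^2\le D^2$. If $b_t>0$, then $\rho_{t+1}\le\|w_t-w^*-\alpha g_t/b_t\|^2$, because projection is non-expansive. Expand the square, multiply by $b_t$, and use $\|g_t\|^2=b_t^2-b_{t-1}^2\le2b_t(b_t-b_{t-1})$:

$$
\begin{aligned}
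2\alpha\,g_t^\top(w_t-w^*)&\le b_t(\rho_t-\rho_{t+1})+2\alpha^2(b_t-b_{t-1})\\
&\le b_{t-1}\rho_t-b_t\rho_{t+1}+2D^2(b_t-b_{t-1}).
\end{aligned}
$$

If $b_t=0$, all these expressions vanish. The last one telescopes to at most $2D^2b_T$. Divide by $2\alpha=\sqrt2D$. $\square$

**Theorem 3.4.** *Suppose that $F$ is convex and Assumptions 2.1 and 2.2 hold. For every $T\ge1$, Algorithm 1 with $\alpha=D/\sqrt2$ reads at most $T\log(2T)$ samples in expectation, and*

$$
\mathbb E[F(\bar w_T)-F(w^*)]\le13\,GD\sqrt{\frac{\tau\log(2T)}{T}}.
$$

*Proof.* The sample count follows from Lemma 3.2. By convexity, the expected error is at most

$$
\begin{aligned}
\frac1T\sum_{t=1}^T\mathbb E\big[\nabla F(w_t)^\top(w_t-w^*)\big]
&\le\frac1T\,\mathbb E\sum_{t=1}^Tg_t^\top(w_t-w^*)+\frac DT\sum_{t=1}^T\mathbb E\|\nabla F(w_t)-\mathbb E_{t-1}g_t\|\\
&\le\frac{\sqrt2D}{T}\,\mathbb Eb_T+4GD\sqrt{\frac{2\tau}{T}}.
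\end{aligned}\tag{3}
$$

The first step uses that $w_t$ is fixed under $\mathbb E_{t-1}$, and the second uses Lemmas 3.3 and 3.2. Finally, Lemma 3.2 gives

$$
\mathbb Eb_T\le(\mathbb Eb_T^2)^{1/2}\le5G\sqrt{\tau T\log(2T)},\tag{4}
$$

and $5\sqrt2+4\sqrt2<13$. $\square$

This proves the main theorem of Dorfman and Levy. The proof also shows why the estimator can be designed without knowing $\tau$. The design only has to make $\|\mathbb Ec\|$ and $\mathbb E\|c\|^2$ small, and neither quantity involves the chain. Appendix A shows that the factor $\sqrt{\log T}$ cannot be removed for MAG.

## 4. Extension to Non-Convex Problems

Lemma 3.2 does not use convexity, so it also yields Theorem 4.3 of Dorfman and Levy (2022).

**Theorem 4.1.** *Let $\mathcal K=\mathbb R^d$. Suppose that Assumption 2.1 holds, $|F|\le M$, and $\nabla F$ is $L$-Lipschitz. Then Algorithm 1 with $\alpha=1$ satisfies*

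$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2\le(10M+5L+6G)\,G\sqrt{\frac{\tau\log(2T)}T}.
$$

*Proof.* Let $\Delta_t=F(w_t)-\inf F\in[0,2M]$. If $b_t>0$, smoothness and the calculation in Lemma 3.3 give

$$
\nabla F(w_t)^\top g_t\le b_t(\Delta_t-\Delta_{t+1})+\frac{L\|g_t\|^2}{2b_t}\le b_{t-1}\Delta_t-b_t\Delta_{t+1}+(2M+L)(b_t-b_{t-1}).
$$

Both ends vanish if $b_t=0$. Summing, we get $\sum_t\nabla F(w_t)^\top g_t\le(2M+L)b_T$. By Lemma 3.2,

$$
\mathbb E\|\nabla F(w_t)\|^2\le\mathbb E[\nabla F(w_t)^\top g_t]+4G^2\sqrt{2\tau/T}.
$$

Average over $t$ and apply (4). $\square$

## 5. Application to TD Learning

Consider a finite Markov reward process with stationary distribution $\mu$, mixing time $\tau$, rewards $|r(s,s')|\le r_{\max}$, and discount factor $\gamma\in[0,1)$. Given features with $\|\phi(s)\|\le1$, define

$$
V_\theta(s)=\phi(s)^\top\theta,\qquad q(\theta;s,s')=\big(r(s,s')+\gamma V_\theta(s')-V_\theta(s)\big)\phi(s).
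$$

Let $\bar q(\theta)$ be the mean of $q$ over a stationary transition $(s,s')$. Let $\theta^*$ satisfy $\bar q(\theta^*)=0$ and $\|\theta^*\|\le R$, and write $\|V\|_\mu^2=\sum_s\mu(s)V(s)^2$. The next result recovers Theorem 5.2 of Dorfman and Levy (2022).

**Theorem 5.1.** *Run Algorithm 1 on the ball $\{\|\theta\|\le R\}$ with $\alpha=\sqrt2R$, using transitions as samples and $-q$ in place of $\nabla f$. With $G=r_{\max}+2R$, the output $\bar\theta_T$ satisfies*

$$
\mathbb E\|V_{\theta^*}-V_{\bar\theta_T}\|_\mu^2\le\frac{26\,GR}{1-\gamma}\sqrt{\frac{(\tau+1)\log(2T)}T}.
$$

*Proof.* We have $\|q\|\le G$ on the ball. The transitions $(s_k,s_{k+1})$ form a chain that satisfies (2) at time $\tau+1$. Indeed, given $(s_1,s_2)$, the law of $s_{\tau+2}$ is within $1/4$ of $\mu$, and appending the next state preserves this distance from stationarity.

Inequalities (3) and (4) never use that the vector field is a gradient. With $D=2R$, they give

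$$
\frac1T\sum_{t=1}^T\mathbb E[\bar q(\theta_t)^\top(\theta^*-\theta_t)]\le26\,GR\sqrt{\frac{(\tau+1)\log(2T)}T}.
$$

As in Bhandari et al. (2018, Lemma 3), put $v=V_{\theta^*}-V_\theta$, subtract $\bar q(\theta^*)=0$, and apply Cauchy–Schwarz over a stationary transition:

$$
\bar q(\theta)^\top(\theta^*-\theta)=\mathbb E[v(s)^2-\gamma v(s)v(s')]\ge(1-\gamma)\|v\|_\mu^2.
$$

The claim follows because $\theta\mapsto\|V_{\theta^*}-V_\theta\|_\mu^2$ is convex. $\square$

## 6. Conclusion

The MLMC estimator is a signed sum of consecutive gradients whose mean weights are uniform. Its second moment is therefore at most of order $G^2\tau$ times its expected cost, and the same inequality bounds its bias. Together with the telescoping bound for AdaGrad, this yields the convex, non-convex and TD guarantees for MAG with explicit constants.

## References

Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

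Auer, P., Cesa-Bianchi, N., and Gentile, C. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64(1), 2002.

Beznosikov, A., Samsonov, S., Sheshukova, M., Gasnikov, A., Naumov, A., and Moulines, E. First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938, 2023.

Bhandari, J., Russo, D., and Singal, R. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.

Blanchet, J. H. and Glynn, P. W. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

Dorfman, R. and Levy, K. Y. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, PMLR 162:5429–5446, 2022. arXiv:2202.04428.

Duchi, J., Hazan, E., and Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

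Duchi, J., Agarwal, A., Johansson, M., and Jordan, M. I. Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4), 2012.

Giles, M. B. Multilevel Monte Carlo methods. *Acta Numerica*, 24, 2015.

Godichon-Baggioni, A., Lang, G., Le Corff, S., Stoehr, J., and Surendran, S. Convergence of multi-level Markov chain Monte Carlo adaptive stochastic gradient algorithms. arXiv:2601.22799, 2026.

Levin, D. A. and Peres, Y. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.

Paulin, D. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20, 2015.

Peligrad, M. and Utev, S. Central limit theorem for linear processes. *Annals of Probability*, 25(1):443–456, 1997.

Peng, Z. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785, 2026.

Solodkin, V., Veprikov, A., and Beznosikov, A. Methods for optimization problems with Markovian stochasticity and non-Euclidean geometry. arXiv:2408.01848, 2024.

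Streeter, M. and McMahan, H. B. Less regret via online conditioning. arXiv:1002.4862, 2010.

Yoshihara, K. Moment inequalities for mixing sequences. *Kodai Mathematical Journal*, 1:316–328, 1978.

## Appendix A. Example: The Logarithmic Factor Is Necessary for MAG

This example is not used above. It shows that no other analysis of Algorithm 1 can improve the dependence on $T$ in Theorem 3.4.

**Proposition A.1.** *There is an absolute constant $\kappa>0$ such that, for every $T\ge2$, some convex instance with $\tau=1$ and $G=D=\sqrt2$ forces Algorithm 1 with $\alpha=D/\sqrt2$ to have expected error at least $\kappa\sqrt{\log T/T}$.*

*Proof.* Let the samples be independent uniform signs. Take $\mathcal K=[0,1]^2$, $w_1=(1,0)$, and $f((x,y);z)=\varepsilon x+zy$ with $0<\varepsilon\le1$. Then $F(x,y)=\varepsilon x$ and $g_t=(\varepsilon,X_t)$, where the pairs $(J_t,X_t)$ are i.i.d. Given $J_t=j\le m$, the variable $X_t$ is a sum of $2^j-1$ independent signs. Otherwise it is a single sign. Thus $X_t$ is odd, and $b_t\ge\sqrt t$.

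Fix $2\le t\le T$, and let $\ell=\lfloor\log t\rfloor$ and $Y_k=X_k^2\,\mathbf 1\{J_k\le\ell\}$. A sum of $n$ independent signs has second moment $n$ and fourth moment at most $3n^2$. Hence $\mathbb EY_k\ge\ell/2$ and $\mathbb EY_k^2\le3\sum_{j=1}^{\ell}2^j\le6t$. Since $b_t^2\ge\sum_{k\le t}Y_k$, Chebyshev's inequality gives $\mathbb P(b_t^2<t\ell/4)\le96/\ell^2$. Therefore

$$
\mathbb E[1/b_t]\le\frac2{\sqrt{t\ell}}+\frac{96}{\ell^2\sqrt t}\le\frac{98}{\sqrt{t\lfloor\log t\rfloor}}.
$$

Summing separately over $t\le\sqrt T$ and $t>\sqrt T$, we obtain $\sum_{t\le T}\mathbb E[1/b_t]\le C\sqrt{T/\log T}$ for an absolute constant $C\ge1$.

The first coordinate of every iterate is at least $1-\varepsilon\sum_{t\le T}1/b_t$. Choosing $\varepsilon=\frac1{2C}\sqrt{\log T/T}$ gives $\mathbb EF(\bar w_T)\ge\varepsilon/2$, while $F(w^*)=0$. $\square$
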